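\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{A Short Proof of the Asymptotic Normality of\\ the Randomized Midpoint Sampling Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Balasubramanian and Erdogdu~\cite{HBE20} gave a central limit theorem for weighted averages of the randomized midpoint Langevin algorithm, with a strongly convex and smooth potential and vanishing step-sizes. We give a short, self-contained proof. A coupling shows that the averages fluctuate like those of the diffusion, and one application of It\^o's formula bounds the bias of a step. The proof treats all three step-size regimes at once, does not need monotone steps, and uses only two derivatives of the potential. It also shows that the asymptotic mean in the theorem, whose printed formula contains a misprint, is zero. The unbiased central limit theorem therefore holds more widely than was stated, at rates up to $n^{3/8-\epsilon}$. The same coupling proves the companion theorem for the underdamped algorithm.
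\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be a potential and $\varphi:\R^d\to\R$ a test function. The quantity to be estimated in this paper is
\begin{equation}\label{eq:goal}
\pi(\varphi):=\int\varphi(x)\,\pi(dx),\qquad\text{where}\quad \pi(dx)\propto e^{-f(x)}dx .
\end{equation}
A standard estimator is the average of $\varphi$ along a discretized Langevin diffusion. Error bars for it come from a central limit theorem (CLT), which must account for both the randomness of the trajectory and the error of the discretization. For the randomized midpoint discretization of Shen and Lee~\cite{SL19}, such a CLT is the main theorem of~\cite{HBE20} (Theorem~2 there). Our purpose is to prove it more simply.

The proof in~\cite{HBE20}, the only one we know of, follows the method of Lamberton and Pag\`es~\cite{LP02} for the Euler scheme. It derives drift inequalities for all powers of a Lyapunov function, deduces almost sure tightness of the empirical measures, and identifies their limit by the Echeverr\'ia--Weiss theorem. It then expands the solution of the Poisson equation to fourth order along the chain and finds the limit of each of about a dozen sums. The expansion uses third and fourth derivatives of $f$, and the identification of the limit and the first case of the theorem are referred to~\cite{LP02}. Pag\`es and Rey~\cite{PR18} put this method in an abstract form, and reach the rate $n^{2/5}$ for schemes of weak order two with smooth coefficients and modified weights. Pei and Xu~\cite{PX25} combine a Taylor expansion with a coupling to treat unweighted averages of the Euler scheme.

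We use the Poisson equation only along the diffusion, where It\^o's formula has no remainder, as in Bhattacharya's CLT~\cite{Bha82}. No limit theory for the empirical measures of the chain is then needed. What remains is to bound the variance and the mean of the difference between the discrete and the continuous average.

The tools for these two bounds have a history. Synchronous coupling of Langevin chains with varying step-size is used in~\cite{DM19}, and bounding covariances by replacing the past of a process is a standard device; see~\cite{Wu05}. Summing one-step weak errors goes back at least to~\cite{TT90}, and is done for decreasing steps and non-smooth test functions in~\cite{PP20}. That the Gaussian noise of a step can take the place of higher derivatives of $f$ is exploited in~\cite{KN24,SN25} for the Poisson midpoint method. It is also used in~\cite{CCLZ26}, where Heun's method with step $h$ is shown by Malliavin calculus to have Wasserstein bias $\mathcal O(h^{3/2})$. Our Lemma~\ref{lem:step} is an elementary estimate of this kind for the randomized midpoint method.

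\medskip
\noindent\textbf{Our Contributions.}
\begin{enumerate}[leftmargin=18pt,itemsep=3pt]
\item We prove the CLT for the overdamped algorithm in all three regimes, under weaker conditions on the test function (Theorem~\ref{thm:main}). The proof consists of three short lemmas. The only limit theorems it quotes are the ergodic theorem and the martingale CLT, both applied to the diffusion.
\item We correct the formula for the asymptotic mean and show that the corrected expression vanishes (Proposition~\ref{prop:rho}). Our bias bound raises the rate of the unbiased CLT from $n^{1/3-\epsilon}$ to $n^{3/8-\epsilon}$.
\item We obtain the CLT for the underdamped algorithm, \cite[Theorem~4]{HBE20}, from the same coupling (Theorem~\ref{thm:under}).
\end{enumerate}

\subsection{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $D^\ell$ for the $\ell$-th derivative, and $\dto$, $\pto$ for convergence in distribution and in probability. Throughout, $W$ is a standard Brownian motion in $\R^d$ and $\alpha_1,\alpha_2,\ldots$ are uniform on $[0,1]$. These and the initial point of the algorithm are independent; the law of the initial point is arbitrary. For step-sizes $(\gamma_k)$ put $\Gamma_0:=0$ and
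\[
\Gamma_n:=\sum_{k=1}^n\gamma_k,\qquad \Gamma_n^{(\ell)}:=\sum_{k=1}^n\gamma_k^\ell,\qquad \hat\gamma_n:=\Gamma_n^{(2)}/\sqrt{\Gamma_n}.
\]
The standing hypotheses are those of~\cite{HBE20}.

\begin{assumption}\label{ass}
The potential satisfies $f\in\mathcal C^2(\R^d)$ and $mI_d\preceq D^2f\preceq MI_d$, where $0<m\le M<\infty$. The step-sizes satisfy $\gamma_n>0$, $\gamma_n\to0$ and $\Gamma_n\to\infty$.
\end{assumption}

We use the martingale CLT in the following form~\cite[Chapter~7, Theorem~1.4]{EK86}: if $N$ is a continuous martingale with $N_0=0$ and $\langle N\rangle_T/T\pto\sigma^2$ for a constant $\sigma^2$, then $N_T/\sqrt T\dto\mathcal N(0,\sigma^2)$ as $T\to\infty$.

\section{Results for the Overdamped Langevin Diffusion}\label{sec:over}
The diffusion
\begin{equation}\label{eq:sde}
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
leaves $\pi$ invariant and has generator $\A\phi=-\langle\nabla f,\nabla\phi\rangle+\Delta\phi$. Its randomized midpoint discretization is
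\begin{equation}\tag{\textsc{RLMC}}\label{RLMC}
\begin{aligned}
x_{k-\frac12}&=x_{k-1}-\alpha_k\gamma_k\nabla f(x_{k-1})+\sqrt2\,\big(W_{\Gamma_{k-1}+\alpha_k\gamma_k}-W_{\Gamma_{k-1}}\big),\\
x_k&=x_{k-1}-\gamma_k\nabla f(x_{k-\frac12})+\sqrt2\,\big(W_{\Gamma_k}-W_{\Gamma_{k-1}}\big).
\end{aligned}
\end{equation}
Given $\alpha_k$, the two Brownian increments, once normalized, are standard Gaussian vectors with cross-covariance $\sqrt{\alpha_k}I_d$. So this is the chain of~\cite{HBE20}. The estimator of~\eqref{eq:goal} is
\[
\pi_n^\gamma(\varphi):=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\varphi(x_{k-1}).
\]

\subsection{CLT with Vanishing Step-size}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\varphi=\A\phi$, where $\phi\in\mathcal C^3(\R^d)$ has $D^2\phi$ and $D^3\phi$ bounded, and put $\sigma^2:=2\int\|\nabla\phi\|^2d\pi$. There are a constant $C$ and deterministic numbers $b_n$ such that
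\begin{equation}\label{eq:main}
\sqrt{\Gamma_n}\,\pi_n^\gamma(\varphi)-b_n\dto\mathcal N(0,\sigma^2)
\qquad\text{and}\qquad |b_n|\le C\,\Gamma_n^{(5/2)}/\sqrt{\Gamma_n}.
\end{equation}
In particular, if $\hat\gamma_n\to\hat\gamma_\infty\in[0,\infty]$, the following hold with $\varrho=0$.
\begin{itemize}[itemsep=1pt]
\item[(i)] If $\hat\gamma_\infty=0$, then $\sqrt{\Gamma_n}\,\pi_n^\gamma(\varphi)\dto\mathcal N(0,\sigma^2)$.
\item[(ii)] If $0<\hat\gamma_\infty<\infty$, then $\sqrt{\Gamma_n}\,\pi_n^\gamma(\varphi)\dto\mathcal N(\varrho\hat\gamma_\infty,\sigma^2)$.
\item[(iii)] If $\hat\gamma_\infty=\infty$, then $\frac{\sqrt{\Gamma_n}}{\hat\gamma_n}\pi_n^\gamma(\varphi)\pto\varrho$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\gamma_k=k^{-a}$ with $1/4<a<1$, the bound in~\eqref{eq:main} gives $b_n\to0$. The CLT is then unbiased, with rate $\sqrt{\Gamma_n}\asymp n^{(1-a)/2}$. The exponent approaches $3/8$ as $a\downarrow1/4$. Case (i) alone requires $a>1/3$.
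\end{remark}

\subsection{The Asymptotic Mean}
Statements (i)--(iii) are those of~\cite[Theorem~2]{HBE20}, where $\phi$ is also required to have a bounded Lipschitz fourth derivative and $\varrho$ is given as a sum of six integrals. With the Gaussian variables integrated out, and with one correction, that sum is
\begin{equation}\label{eq:rho}
\begin{aligned}
\varrho=\int\Big[&\langle\nabla\Delta\phi,\nabla f\rangle-\tfrac12\langle D^2f\,\nabla f,\nabla\phi\rangle+\tfrac12\langle\nabla\Delta f,\nabla\phi\rangle\\
&-\tfrac12\langle D^2\phi\,\nabla f,\nabla f\rangle+\tr(D^2\phi\,D^2f)-\tfrac12\Delta^2\phi\Big]d\pi .
\end{aligned}
\end{equation}

\begin{remark}
The correction is in the fifth term, which the arXiv text of~\cite{HBE20} prints as $\tr((D^2\phi)^2)$. The Taylor expansion there has the factor $D^2f$, which is copied as $D^2\phi$ in the next display. The printed version cannot hold, because the limit in (iii) changes sign with $\phi$ and $\tr((D^2\phi)^2)$ does not. For example, with $d=1$ and $f=x^2/2$, it gives $2$ for $\phi=x^2$ and $6$ for $\phi=-x^2$.
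\end{remark}

The next statement confirms that our value of $\varrho$ agrees with~\eqref{eq:rho} whenever the latter is defined. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rho}
In the setting of Theorem~\ref{thm:main}, suppose that $f\in\mathcal C^3$, $\phi\in\mathcal C^4$, and the integrand in~\eqref{eq:rho} is $\pi$-integrable. Then the integral is zero.
\end{proposition}

\section{Results for the Underdamped Langevin Diffusion}\label{sec:under}
For an inverse mass $u>0$, consider
\begin{equation}\label{eq:usde}
dX_t=V_t\,dt,\qquad dV_t=-\big(2V_t+u\nabla f(X_t)\big)dt+2\sqrt u\,dW_t .
\end{equation}
It has invariant law $\nu=\pi\otimes\mathcal N(0,uI_d)$ and generator $\mathcal L=\langle v,\nabla_x\rangle-\langle2v+u\nabla f(x),\nabla_v\rangle+2u\Delta_v$. Put $a(t):=(1-e^{-2t})/2$. A step of length $\gamma$ of the algorithm of~\cite{SL19}, with $\tau=\alpha\gamma$, takes $(x,v)$ to $(x^+,v^+)$, where
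\begin{equation}\tag{\textsc{RULMC}}\label{RULMC}
\begin{aligned}
\tilde x&=x+a(\tau)v-\tfrac u2(\tau-a(\tau))\nabla f(x)+2\sqrt u\textstyle\int_0^\tau a(\tau-s)\,dW_s,\\
x^+&=x+a(\gamma)v-u\gamma\,a(\gamma-\tau)\nabla f(\tilde x)+2\sqrt u\textstyle\int_0^\gamma a(\gamma-s)\,dW_s,\\
v^+&=e^{-2\gamma}v-u\gamma\,e^{-2(\gamma-\tau)}\nabla f(\tilde x)+2\sqrt u\textstyle\int_0^\gamma e^{-2(\gamma-s)}\,dW_s.
\end{aligned}
\end{equation}
The $k$-th step uses $\gamma_k$, $\alpha_k$ and the increments of $W$ on $[\Gamma_{k-1},\Gamma_k]$. For the iterates $(x_k,v_k)$, let $\nu_n^\gamma(\varphi):=\Gamma_n^{-1}\sum_{k=1}^n\gamma_k\varphi(x_{k-1},v_{k-1})$.

\begin{theorem}\label{thm:under}
Let Assumption~\ref{ass} hold, let $0<u<4/M$, and suppose that $\hat\gamma_n\to0$. If $g\in\mathcal C^3(\R^{2d})$ has $D^2g$ and $D^3g$ bounded, then
\[
\sqrt{\Gamma_n}\,\nu_n^\gamma(\mathcal Lg)\dto\mathcal N\Big(0,\,4u\int\|\nabla_vg\|^2d\nu\Big).
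\]
\end{theorem}

\begin{remark}
This contains~\cite[Theorem~4]{HBE20}, which assumes in addition that $u<4/(2M-m)$, that the steps are non-increasing, and that $\Gamma_n^{(3/2)}/\sqrt{\Gamma_n}\to\infty$.
\end{remark}

\section{Discussion}
The proof separates two questions. The centered estimator is asymptotically normal for every admissible step-size sequence, because the chain contracts and follows the diffusion. The speed at which the steps vanish, and the uniform law of the midpoint, matter only for the centering. Our argument depends on contraction, and hence on strong convexity, whereas the method of~\cite{LP02} also applies to non-convex potentials. We have not tracked the dependence of the constants on the dimension, and we do not claim that the exponent $5/2$ in~\eqref{eq:main} is optimal.

\section{Additional Notations}\label{sec:not}
Constants $C,C_p$ may depend on the diffusion, the test function and the step-size sequence, but not on any time or index. For a random vector $\xi$ and a number $\delta$, we write $\xi=\Os(\delta)$ if $(\E\|\xi\|^p)^{1/p}\le C_p\delta$ for every $1\le p<\infty$. By the inequalities of Minkowski and H\"older, such bounds can be added, integrated and multiplied.

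From now on $X$ is the stationary solution of~\eqref{eq:sde}, driven by the same $W$ as the chain, with $X_0\sim\pi$ independent of $W$, $(\alpha_k)$ and $x_0$. Let $\bar\gamma:=\sup_k\gamma_k$. Since $\pi$ has all moments and $\nabla f$ grows at most linearly,
\begin{equation}\label{eq:X}
X_t=\Os(1),\qquad X_t-X_s=\Os(|t-s|^{1/2})\quad\text{for }|t-s|\le\bar\gamma .
\end{equation}
The identity $\nabla\varphi=\nabla\Delta\phi-D^2f\,\nabla\phi-D^2\phi\,\nabla f$ gives
\begin{equation}\label{eq:lip}
\|\nabla\varphi(x)\|\le C(1+\|x\|),\qquad |\varphi(x)-\varphi(x')|\le C\big(1+\|x\|+\|x-x'\|\big)\|x-x'\| .
\end{equation}

Let $\Phi_{s,t}(x)$ be the solution of~\eqref{eq:sde} at time $t$ when started from $x$ at time $s$. Let $F_k$ be the random map $x_{k-1}\mapsto x_k$ in~\eqref{RLMC}, and $F_{j,k}:=F_k\circ\dots\circ F_{j+1}$, with $F_{k,k}$ the identity. The maps $F_k$ are independent and $\mathcal C^1$. We mostly work with the chain started from $X_0$, and write
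\[
y_k:=F_{0,k}(X_0),\qquad S_n:=\sum_{k=1}^n\gamma_k\varphi(y_{k-1}).
\]
Finally, let $r_{j,k}:=e^{-c(\Gamma_k-\Gamma_j)}$ with $c=m/2$. As the steps are bounded, comparison with $\int_0^\infty e^{-ct}dt$ gives
\begin{equation}\label{eq:r}
r_{j,k-1}\le Cr_{j,k},\qquad \sum_{k:\,k\ge j}\gamma_kr_{j,k}\le C,\qquad \sum_{j:\,j\le k}\gamma_jr_{j,k}\le C .
\end{equation}

\section{Proofs for Section~\ref{sec:over}}
\subsection{Coupling with the Diffusion}
By stationarity, a single step can be studied as if it began at time $0$. Call its length $\gamma\le\bar\gamma$, its uniform variable $\alpha$ and its map $F$. For $0\le s\le\gamma$ put
\[
Y_s:=X_0-s\nabla f(X_0)+\sqrt2\,W_s,\qquad \beta(y):=\nabla f(X_0)-\nabla f(y).
\]
The diffusion and the algorithm are both corrections of the Euler path $Y$:
\begin{equation}\label{eq:two}
X_s=Y_s+\int_0^s\beta(X_t)\,dt,\qquad F(X_0)=Y_\gamma+\gamma\beta(Y_{\alpha\gamma}).
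\end{equation}
The map $\beta$ is $M$-Lipschitz and vanishes at $X_0$. So~\eqref{eq:X} and~\eqref{eq:two} give, in turn,
\begin{equation}\label{eq:local}
\beta(X_s)=\Os(\gamma^{1/2}),\quad X_s-Y_s=\Os(\gamma^{3/2}),\quad \beta(Y_s)=\Os(\gamma^{1/2}),\quad F(X_0)-X_\gamma=\Os(\gamma^{3/2}).
\end{equation}

\begin{lemma}\label{lem:couple}
For $0\le j\le k$ and $0\le s\le t$, the following hold.
\begin{itemize}[itemsep=1pt]
\item[(a)] $F_{j,k}$ is $Cr_{j,k}$-Lipschitz, and $\Phi_{s,t}$ is $Ce^{-c(t-s)}$-Lipschitz.
\item[(b)] $F_{j,k}(0)=\Os(1)$, and $y_k-X_{\Gamma_k}=\Os(\epsilon_k)$ for a deterministic sequence $\epsilon_k\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The Jacobian of $F_k$ is $I_d-\gamma_kH'(I_d-\alpha_k\gamma_kH)$, where $H,H'$ are values of $D^2f$. If $\gamma_k\le m/(2M^2)$, its norm is at most $1-m\gamma_k+M^2\gamma_k^2\le e^{-c\gamma_k}$. The finitely many other steps contribute a constant factor. For $\Phi$, the noise cancels in the difference $\delta_t$ of two solutions, and strong convexity gives $\frac d{dt}\|\delta_t\|^2\le-2m\|\delta_t\|^2$.

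(b) By (a) and the last bound in~\eqref{eq:local},
\begin{equation}\label{eq:tele}
F_{j,k}(X_{\Gamma_j})-X_{\Gamma_k}=\sum_{i=j+1}^k\Big[F_{i,k}\big(F_i(X_{\Gamma_{i-1}})\big)-F_{i,k}(X_{\Gamma_i})\Big]=\Os(\epsilon_k),
\qquad \epsilon_k:=\sum_{i=1}^k\gamma_i^{3/2}r_{i,k}.
\end{equation}
Each fixed term of $\epsilon_k$ tends to zero as $k\to\infty$, and by~\eqref{eq:r} the terms with $i>i_0$ sum to at most $C\sup_{i>i_0}\gamma_i^{1/2}$. Thus $\epsilon_k\to0$, and $j=0$ gives the second claim. The first follows from~\eqref{eq:tele} and $\|F_{j,k}(0)-F_{j,k}(X_{\Gamma_j})\|\le C\|X_{\Gamma_j}\|$.
\end{proof}

\subsection{The Fluctuations}
\begin{lemma}\label{lem:fluct}
We have $\pi(\varphi)=0$ and $(S_n-\E S_n)/\sqrt{\Gamma_n}\dto\mathcal N(0,\sigma^2)$.
\end{lemma}
\begin{proof}
It\^o's formula gives
\[
I_T:=\int_0^T\varphi(X_t)\,dt=\phi(X_T)-\phi(X_0)-\sqrt2\int_0^T\langle\nabla\phi(X_t),dW_t\rangle .
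\]
Taking expectations shows that $\pi(\varphi)=0$. Since $\Phi$ contracts, $\pi$ is the only invariant law, so $X$ is ergodic and $\frac2T\int_0^T\|\nabla\phi(X_t)\|^2dt\to\sigma^2$ almost surely. Also $\phi(X_T)-\phi(X_0)=\Os(1)$. By the martingale CLT, $I_T/\sqrt T\dto\mathcal N(0,\sigma^2)$. As $\E I_T=0$, it remains to show that $\Var(S_n-I_{\Gamma_n})=o(\Gamma_n)$.

Write
\[
S_n-I_{\Gamma_n}=\sum_{k=1}^nZ_k,\qquad Z_k:=\int_{\Gamma_{k-1}}^{\Gamma_k}\big(\varphi(y_{k-1})-\varphi(X_t)\big)\,dt .
\]
By~\eqref{eq:X}, \eqref{eq:lip} and Lemma~\ref{lem:couple}(b), $\|Z_k\|_{L^2}\le C\gamma_k(\epsilon_{k-1}+\gamma_k^{1/2})=o(\gamma_k)$.

For $j<k$, restart both processes from the origin at time $\Gamma_j$. That is, define $Z_k'$ like $Z_k$, with $F_{j,k-1}(0)$ in place of $y_{k-1}=F_{j,k-1}(y_j)$ and $\Phi_{\Gamma_j,t}(0)$ in place of $X_t=\Phi_{\Gamma_j,t}(X_{\Gamma_j})$. Then $Z_k'$ uses only the randomness after time $\Gamma_j$, so it is independent of $Z_j$. Since $y_j$ and $X_{\Gamma_j}$ are $\Os(1)$, Lemma~\ref{lem:couple}(a) and~\eqref{eq:lip} give $Z_k-Z_k'=\Os(\gamma_kr_{j,k})$. Therefore
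\[
|\Cov(Z_j,Z_k)|=|\Cov(Z_j,Z_k-Z_k')|\le C\gamma_kr_{j,k}\|Z_j\|_{L^2}.
\]
The resulting bound also holds for $j=k$, because $\|Z_k\|_{L^2}\le C\gamma_k$. Summing with~\eqref{eq:r},
\[
\Var\Big(\sum_{k=1}^nZ_k\Big)\le C\sum_{j=1}^n\|Z_j\|_{L^2}=o(\Gamma_n).\qedhere
\]
\end{proof}

\subsection{The Bias of One Step}
The two corrections in~\eqref{eq:two} differ by $\Os(\gamma^{3/2})$, but their effects on an expectation agree to a further power of $\gamma$. This is the only place where we use that $\alpha$ is uniform.

\begin{lemma}\label{lem:step}
If $\psi\in\mathcal C^1(\R^d)$ and $\|\nabla\psi(x)\|\le1+\|x\|$ for all $x$, then $|\E\psi(F(X_0))-\pi(\psi)|\le C\gamma^{5/2}$, with $C$ independent of $\psi$ and of $\gamma\le\bar\gamma$.
\end{lemma}
\begin{proof}
Let $\mu$ be the standard Gaussian law on $\R^d$. Treating $X_0$ as a parameter, average $\psi$ over the increment $Y_\gamma-Y_s$:
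\[
q_s(y):=\int\psi\big(y-(\gamma-s)\nabla f(X_0)+\sqrt{2(\gamma-s)}\,z\big)\,\mu(dz).
\]
Then $q_\gamma=\psi$, and for $s<\gamma$ the function $q$ is smooth and solves $\partial_sq-\langle\nabla f(X_0),\nabla q\rangle+\Delta q=0$. Putting one derivative on $\psi$ and the second on the Gaussian density gives
\begin{equation}\label{eq:q}
\|\nabla q_s(y)\|+\sqrt{\gamma-s}\,\|D^2q_s(y)\|\le C(1+\|X_0\|+\|y\|).
\end{equation}

For the diffusion, apply It\^o's formula to $q_s(X_s)$ on $[0,t]$ and let $t\uparrow\gamma$. By~\eqref{eq:q} and dominated convergence,
\begin{equation}\label{eq:exact}
\pi(\psi)=\E\psi(X_\gamma)=\E q_0(X_0)+\int_0^\gamma\E\langle\nabla q_s(X_s),\beta(X_s)\rangle\,ds .
\end{equation}
For the algorithm, condition in~\eqref{eq:two} on $\alpha\gamma=s$ and on the path $Y$ up to time $s$. With $Y_s^\theta:=Y_s+\theta\gamma\beta(Y_s)$, and because $\E q_s(Y_s)=\E\psi(Y_\gamma)=\E q_0(X_0)$, we get
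\begin{equation}\label{eq:scheme}
\E\psi(F(X_0))=\frac1\gamma\int_0^\gamma\E q_s(Y_s^1)\,ds=\E q_0(X_0)+\int_0^\gamma\!\!\int_0^1\E\langle\nabla q_s(Y_s^\theta),\beta(Y_s)\rangle\,d\theta\,ds .
\end{equation}
By~\eqref{eq:local}, $Y_s^\theta-X_s=\Os(\gamma^{3/2})$ for $0\le\theta\le1$. By~\eqref{eq:local} and~\eqref{eq:q}, the inner products in~\eqref{eq:scheme} and~\eqref{eq:exact} thus differ by
\[
\langle\nabla q_s(Y_s^\theta)-\nabla q_s(X_s),\beta(Y_s)\rangle+\langle\nabla q_s(X_s),\beta(Y_s)-\beta(X_s)\rangle
=\Os\Big(\frac{\gamma^2}{\sqrt{\gamma-s}}+\gamma^{3/2}\Big).
\]
The integral of this bound over $s\in[0,\gamma]$ is $3\gamma^{5/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\psi_{j,k}(x):=\E\varphi(F_{j,k}(x))$. By~\eqref{eq:lip} and Lemma~\ref{lem:couple}(a), the gradient of $\varphi\circ F_{j,k}$ at $x$ has norm at most $Cr_{j,k}(1+\|x\|+\|F_{j,k}(0)\|)$. By Lemma~\ref{lem:couple}(b) and dominated convergence, $\psi_{j,k}$ is $\mathcal C^1$ and $\|\nabla\psi_{j,k}(x)\|\le Cr_{j,k}(1+\|x\|)$. Independence of the steps gives $\psi_{j-1,k}(x)=\E\psi_{j,k}(F_j(x))$. Moreover $\pi(\psi_{0,k})=\E\varphi(y_k)$ and $\pi(\psi_{k,k})=\pi(\varphi)=0$. So Lemma~\ref{lem:step} yields
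\[
|\E\varphi(y_k)|\le\sum_{j=1}^k\big|\pi(\psi_{j-1,k})-\pi(\psi_{j,k})\big|\le C\sum_{j=1}^k\gamma_j^{5/2}r_{j,k}.
\]
Multiply by $\gamma_{k+1}$, sum over $k<n$ and use~\eqref{eq:r}. This gives $|\E S_n|\le C\Gamma_n^{(5/2)}$. Together with Lemma~\ref{lem:fluct}, it proves~\eqref{eq:main} for the chain $(y_k)$, with $b_n:=\E S_n/\sqrt{\Gamma_n}$.

For the chain started from $x_0$, put $R:=\|x_0-X_0\|$. Then $\|x_k-y_k\|\le Cr_{0,k}R$, and by~\eqref{eq:lip},
\begin{equation}\label{eq:start}
\sup_n\big|\Gamma_n\pi_n^\gamma(\varphi)-S_n\big|\le CR(1+R)\sum_{k\ge1}\gamma_kr_{0,k}\big(1+\|y_{k-1}\|\big).
\end{equation}
The series has finite expectation, so the right side is almost surely finite. It vanishes in the limit after division by $\sqrt{\Gamma_n}$, and~\eqref{eq:main} follows.

Finally, since $\gamma_k\to0$, for each $\eta>0$ there is $C_\eta$ with $\Gamma_n^{(5/2)}\le C_\eta+\eta\Gamma_n^{(2)}$ for all $n$. Hence $b_n=o(1+\hat\gamma_n)$. In cases (i) and (ii) this means $b_n\to0$. In case (iii), divide~\eqref{eq:main} by $\hat\gamma_n$.\qed

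\subsection{Proof of Proposition~\ref{prop:rho}}
Differentiating $\varphi=\Delta\phi-\langle\nabla f,\nabla\phi\rangle$ gives
\begin{align*}
\Delta\varphi&=\Delta^2\phi-\langle\nabla\Delta f,\nabla\phi\rangle-2\tr(D^2\phi\,D^2f)-\langle\nabla\Delta\phi,\nabla f\rangle,\\
\langle\nabla f,\nabla\varphi\rangle&=\langle\nabla\Delta\phi,\nabla f\rangle-\langle D^2f\,\nabla f,\nabla\phi\rangle-\langle D^2\phi\,\nabla f,\nabla f\rangle .
\end{align*}
So the integrand in~\eqref{eq:rho} is $-\frac12\A\varphi=-\frac12e^{f}\operatorname{div}(e^{-f}\nabla\varphi)$. The field $e^{-f}\nabla\varphi$ has Gaussian decay by~\eqref{eq:lip}, and the divergence theorem on large balls shows that the integral is zero.\qed

\section{Proofs for Section~\ref{sec:under}}
\begin{proof}[Proof of Theorem~\ref{thm:under}]
We use the notation of Section~\ref{sec:not} for the stationary solution $(X,V)$ of~\eqref{eq:usde}, the maps~\eqref{RULMC} and $\varphi=\mathcal Lg$, with a new value of $c$. The bounds~\eqref{eq:X} and~\eqref{eq:lip} hold on $\R^{2d}$ for the same reasons as before. Only contraction and the local error need to be checked.

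\emph{Contraction.} As in~\cite{CCBJ17}, use the Hilbert norm $\|(x,v)\|_\circ^2:=\|x\|^2+\|x+v\|^2$. For $mI_d\preceq H\preceq MI_d$, let $J_H(x,v):=(v,-2v-uHx)$. With $w=x+v$,
\[
\langle(x,v),J_H(x,v)\rangle_\circ=-\|x\|^2-\|w\|^2+\langle w,(2I_d-uH)x\rangle\le-2c\,\|(x,v)\|_\circ^2,
\]
where $4c:=2-\max(|2-um|,|2-uM|)$ is positive because $0<u<4/M$. The difference of two solutions of~\eqref{eq:usde} solves $\dot\delta_t=J_{H_t}\delta_t$, with $H_t$ an average of Hessians of $f$. The Jacobian of a step is $I_{2d}+\gamma J_H$, with $H=D^2f(\tilde x)$, plus a matrix of norm at most $C\gamma^2$. Its operator norm for $\|\cdot\|_\circ$ is therefore at most $e^{-c\gamma}$ when $\gamma$ is small. This proves Lemma~\ref{lem:couple}(a) in the present setting.

\emph{Local error.} Start a step from $(X_0,V_0)$. By variation of constants, $(X_\gamma,V_\gamma)$ is given by the last two lines of~\eqref{RULMC} with the gradient terms replaced by
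\[
-u\int_0^\gamma a(\gamma-s)\nabla f(X_s)\,ds\qquad\text{and}\qquad-u\int_0^\gamma e^{-2(\gamma-s)}\nabla f(X_s)\,ds .
\]
We have $0\le a(t)\le t$, and both $X_s-X_0$ and $\tilde x-X_0$ are $\Os(\gamma)$. For the diffusion and the algorithm alike, the gradient term is thus $\Os(\gamma^2)$ in the position and $-u\gamma\nabla f(X_0)+\Os(\gamma^2)$ in the velocity. So the local error is $\Os(\gamma^2)$, and~\eqref{eq:tele} proves Lemma~\ref{lem:couple}(b) with $\epsilon_k=\sum_{i\le k}\gamma_i^2r_{i,k}$.

The proof of Lemma~\ref{lem:fluct} now applies, with $g$ in place of $\phi$ and the martingale $2\sqrt u\int\langle\nabla_vg,dW_t\rangle$. It gives $\nu(\varphi)=0$ and the CLT for $S_n-\E S_n$ with variance $4u\int\|\nabla_vg\|^2d\nu$. By~\eqref{eq:lip},
\[
|\E\varphi(y_k)|=\big|\E[\varphi(y_k)-\varphi(X_{\Gamma_k},V_{\Gamma_k})]\big|\le C\epsilon_k .
\]
Hence $|\E S_n|\le C\Gamma_n^{(2)}=o(\sqrt{\Gamma_n})$ by~\eqref{eq:r}. The initial point is handled as in~\eqref{eq:start}.
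\end{proof}

\end{document}
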